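# Lower bounds for Bahadur–Kiefer representations of any degree for the quantile process and its increments; with applications

Claude

*Autonomous unpublished manuscript*

**Abstract:** A statistic has degree $D$ if it is a sum of arbitrary functions of at most $D$ observations each. We find, up to constants, the best almost sure rate at which such statistics can approximate the uniform quantile process in sup-norm. For $1\le D\le\lambda\sqrt{2n\log\log n}$, with $\lambda<1$ fixed, it is
$$D^{-1/2}n^{-1/4}(\log n)^{1/2}(\log\log n)^{1/4}+n^{-1/2}\log n .$$
For $D\ge\lambda\sqrt{2n\log\log n}$, with $\lambda>1$, the error can be made to vanish eventually. Under the Csörgő–Révész conditions, we obtain the corresponding rate for the increments, uniformly in the bandwidth. Viallon's bandwidth condition (H.4)(i) turns out to be necessary and sufficient for a representation of any fixed degree, provided that the sequence appearing in it has a finite or infinite limit. We also prove that Viallon's second representation, which is anchored at the sample quantile, has a remainder of the smallest order possible at any fixed degree.

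# 1. Introduction

## *1.1. Motivations*

Limit laws for quantile processes are usually deduced from those for empirical processes, through the representation of Bahadur (2). Kiefer (14) found the exact order of its uniform remainder. Extending work of Deheuvels and Mason (8), Viallon (19) proved a uniform-in-bandwidth functional limit law for quantile increments by means of two representations of this kind. The first replaces a quantile increment by an empirical increment at the same point. It requires a lower bound on the bandwidth, labelled (H.4)(i). The second moves the empirical increment to the sample quantile. It reaches smaller bandwidths, but is no longer a sum of independent terms.

It is suggested in (19) that the limit law itself needs no such restriction, and Deheuvels and Ouadah (9) have obtained laws in probability over the full range of bandwidths. We ask here how far the two *representations* can be improved. Kiefer's theorem does not settle this, since it concerns one particular linear statistic. A different linear term, or added terms of higher order, might do better, as they do for smooth functionals. We show that no fixed number of such terms helps, and we determine, for unanchored representations, what is gained when their number grows.

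The closest earlier lower bounds are those of Deheuvels. He showed in (5) that local quantile and empirical increments behave differently for bandwidths below $n^{-1/2}$, and in (5), (6) that a Kiefer process cannot approximate the quantile process faster than Kiefer's rate. In (7) he obtained faster rates from iterated processes, whose arguments are random. We know of no earlier result giving the best rate among all statistics of a given degree.

Our main tool has its origin in complexity theory. Smolensky (17) and Aspnes, Beigel, Furst and Rudich (1) bounded the degree needed to represent parity, exactly or in sign, on most of the Boolean cube. Paturi (16) treated uniform approximation of symmetric functions on the whole cube. Related results, not used here, are those of Srinivasan (18) in positive characteristic and the recent sensitivity bound (15). We must allow both an approximation error and an exceptional set on which the polynomial is uncontrolled, without losing even a constant factor in the degree. Lemma 4.1 does so by combining the weights of (1) with a trace argument.

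## *1.2. Notation and main results*

Let $X_1,X_2,\dots$ be iid, with distribution function $F$, quantile function $Q$ and support endpoints $u_1<u_2$. We use the conditions of Csörgő and Révész (4), with $F$ continuous.

(F.1) $F$ is of class $C^2$ on $(u_1,u_2)$;

(F.2) $f:=F'>0$ on $(u_1,u_2)$;

(F.3) $F(1-F)|f'|/f^2$ is bounded on $(u_1,u_2)$.

Let $Q_n$ be the empirical quantile function and $q:=Q'$. The normed quantile process and its increments are
$$b_n(t):=n^{1/2}\frac{Q_n(t)-Q(t)}{q(t)},\qquad \vartheta_n(h,t;s):=b_n(t+hs)-b_n(t).$$

We say that a statistic has *degree* $D$ if it can be written as
$$\sum_{A\subset\{1,\dots,n\},\ \sharp A\le D}\varphi_A(X_i:i\in A),\tag{1.1}$$
with real Borel functions $\varphi_A$. These may depend on $n$ and $F$, and need not be symmetric, smooth or integrable. A family $T=\{T_n(\cdot)\}$ has degree $D_n$ if each $T_n(\cdot)$ does, for every value of its parameters.

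Write $\log_2n:=\log\log n$ and
$$N_n:=\sqrt{2n\log_2n},\qquad e_n:=25n^{-1}\log_2n .$$
Conditions on sequences are imposed only for large $n$. The letters $c,C$ denote positive constants that may change from line to line. Our only assumption on a bandwidth sequence is

(H) $h_n\to0$ and $nh_n/\log n\to\infty$.

This is weaker than (H.1-2-3) in (19). Given two such sequences $h'_n\le h''_n$, we measure the error of a representation by
$$E_n(T):=\sup_{h\in[h'_n,h''_n]}\ \sup_{h+e_n\le t\le1-h-e_n}\ \sup_{|s|\le1}\frac{|\vartheta_n(h,t;s)-T_n(h,t;s)|}{\sqrt{2h\log(1/h)}} .$$
Condition (H.4)(i) of (19) reads $\Lambda_n\to\infty$, where
$$\Lambda_n:=\frac{\sqrt n\,h'_n\log(1/h'_n)}{\log n\sqrt{\log_2n}} .$$

**Theorem 1.1.** *Assume (F.1-2-3), and let $h'_n\le h''_n$ fulfill (H). Let $1\le D_n\le\lambda N_n$, with $0<\lambda<1$, and set*
$$\rho_n:=\min\Big\{1,\frac1{\sqrt{D_n\Lambda_n}}\Big\}+\frac{\log n}{\sqrt{nh'_n\log(1/h'_n)}} .$$
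*Every family $T$ of degree $D_n$ satisfies*
$$\limsup_{n\to\infty}E_n(T)/\rho_n\ge c(\lambda)>0\quad\text{a.s.}\tag{1.2}$$
*For some family of degree $D_n$, this upper limit is almost surely at most an absolute constant.*

**Corollary 1.1.** *Assume (F.1-2-3), and let $h'_n\le h''_n$ fulfill (H). Let $D_n\ge1$ be such that $D_n\Lambda_n$ has a limit in $[0,\infty]$. There is a family of degree $D_n$ with $E_n(T)\to0$ a.s. if and only if this limit is infinite. For a fixed degree, this is exactly (H.4)(i).*

For instance, if $h'_n=n^{-r}$ with $1/2\le r<1$, the critical order of the degree is $n^{r-1/2}\sqrt{\log_2n}$.

We turn to the second representation. An *anchored* family $T_n(t,s;x)$ is Borel in $(x,X_1,\dots,X_n)$, has degree $D$ for each fixed $x$, and is evaluated at $x=Q_n(t)$.

**Theorem 1.2.** *Assume (F.1-2-3), let $h_n$ fulfill (H), and fix $D\ge1$. Every anchored family of degree $D$ satisfies, almost surely,*
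$$\limsup_{n\to\infty}\ \sup_{1/4\le t\le3/4}\ \sup_{0\le s\le1}\frac{|\vartheta_n(h_n,t;s)-T_n(t,s;Q_n(t))|}{n^{-1/4}(h_n\log(1/h_n))^{1/4}(\log n)^{1/2}}\ge c(D)>0 .\tag{1.3}$$

Under (H.1-2-3), displays (4.7) and (4.11) of (19), together with Fact 5.1 below, give an anchored family of degree one for which this upper limit is at most $2^{3/4}$. The order of that bound is therefore optimal, logarithms included.

**Remark 1.1.** We do not identify the best multiplicative constants, and Theorem 1.2 covers fixed degrees only. Our results limit the representations in (19), and say nothing against the functional limit law itself.

The idea of the proofs is as follows. Moving observations from one side of an interval to the other shifts the ranks inside it, without changing the spacings there. A good approximation must detect when an unusually long spacing reaches a given rank. This amounts to detecting one slice of a Boolean cube, which a polynomial of low degree cannot do. Section 2 treats uniform samples, Section 3 gives applications, and Section 4 contains the proofs. The Appendix collects the known facts that we use.

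# 2. The Uniform Case

Let $U_1,U_2,\dots$ be iid uniform on $(0,1)$. Denote by $U_{(1)}\le\dots\le U_{(n)}$ the order statistics, with $U_{(0)}:=0$, and by $\mathbb U_n$ and $\mathbb V_n$ the empirical distribution and quantile functions. For $t\in[0,1]$, set
$$\alpha_n(t):=n^{1/2}(\mathbb U_n(t)-t),\qquad\beta_n(t):=n^{1/2}(\mathbb V_n(t)-t),$$
and $\zeta_n(h,t;s):=\beta_n(t+hs)-\beta_n(t)$. Let $\|\cdot\|$ be the sup-norm on $[0,1]$. Kiefer (14) proved that
$$\limsup_{n\to\infty}\frac{\|\alpha_n+\beta_n\|}{r_n}=2^{-1/4}\ \text{ a.s.},\qquad r_n:=n^{-1/4}(\log n)^{1/2}(\log_2n)^{1/4}.\tag{2.1}$$

**Theorem 2.1.** *Set $\psi_n:=r_n/\sqrt{D_n}+n^{-1/2}\log n$.*

(i) *For any $D_n\ge1$, some family of degree $D_n$ satisfies $\limsup\|\beta_n-T_n\|/\psi_n\le C$ a.s., where $C$ is absolute.*

(ii) *If $1\le D_n\le\lambda N_n$ with $0<\lambda<1$, every family of degree $D_n$ satisfies $\limsup\|\beta_n-T_n\|/\psi_n\ge c(\lambda)>0$ a.s.*

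(iii) *If $D_n\ge\lambda N_n$ with $\lambda>1$, some family of degree $D_n$ satisfies, almost surely, $T_n=\beta_n$ on $[0,1]$ for all large $n$.*

Thus the best error decreases like $D_n^{-1/2}$ until $D_n$ is of order $N_n/\log n$. It then stays of order $n^{-1/2}\log n$, and drops to zero at the sharp threshold $\sqrt{2n\log_2n}$.

# 3. Some Applications

## 3.1. The $k$-Spacings

Let $X_{(1)}\le\dots\le X_{(n)}$ be the order statistics, and put
$$\ell_n(k):=\sqrt{k\log n}+\log n .$$
For integers $k_n\ge1$ and statistics $T_{n,i}$, set
$$\delta_n(T):=\frac n{\ell_n(k_n)}\max_{n/4\le i\le3n/4}\frac{|X_{(i+k_n)}-X_{(i)}-T_{n,i}|}{q(i/n)} .$$

**Theorem 3.1.** *Assume (F.1-2-3), $k_n=o(n)$ and $D_n\ge1$.*

(i) *The non-random choice $T_{n,i}=Q((i+k_n)/n)-Q(i/n)$ gives $\delta_n(T)=O(1)$ a.s.*

(ii) *If $(D_n+2)k_n\le\lambda N_n$ with $0<\lambda<1$, every family of degree $D_n$ satisfies $\limsup\delta_n(T)\ge c(\lambda)>0$ a.s.*

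(iii) *If $k_n/\log n\to\infty$ and $D_nk_n/N_n\to\infty$, some family of degree $D_n$ satisfies $\delta_n(T)\to0$ a.s.*

In case (ii), no expansion of degree $D_n$ improves on the order of the error made by a constant. The same holds for the quantile density estimator $(n/k_n)(X_{(i+k_n)}-X_{(i)})$. Uniform linear expansions of related estimators are used to construct confidence bands (see, e.g., Franguridi (11)).

## 3.2. Expansions of Higher Order

Hájek projections, truncated Hoeffding decompositions, and $U$- and $V$-statistics are all of the form (1.1). By Theorem 2.1(ii), none of them improves on the order of (2.1) while its degree stays bounded. Solving $\psi_n=O(n^{-\varrho})$ for $D_n$ gives the cost of a better exponent.

**Corollary 3.1.** *Let $1/4\le\varrho<1/2$ and $d_n:=\lceil n^{2\varrho-1/2}\log n\sqrt{\log_2n}\,\rceil$. The bound $\|\beta_n-T_n\|=O(n^{-\varrho})$ a.s. is attained by a family of degree $d_n$, and by no family of degree $o(d_n)$.*

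# 4. Proofs

We take $X_i=Q(U_i)$, so that degrees are the same for both samples. We write $\mathcal F_n:=\sigma(U_1,\dots,U_n)$ and $n_\nu:=\nu^\nu$.

## 4.1. A lower bound for uniform spacings

Given $k\ge1$, set
$$Y_l:=n\big(U_{((l+1)k)}-U_{(lk)}\big)-k,\qquad 0\le l\le n/k-1 .$$

**Proposition 4.1.** *Let $D_n,k_n\ge1$ satisfy $(D_n+2)k_n\le\lambda N_n$, with $0<\lambda<1$, and take $k=k_n$. For any statistics $T_{n,l}$ of degree $D_n$,*
$$\limsup_{n\to\infty}\ \max_{n/4\le lk\le3n/4}\frac{|Y_l-T_{n,l}|}{\ell_n(k)}\ge c(\lambda)>0\quad\text{a.s.}$$

The proof needs three lemmas and a reflection construction. For $\sigma\in\{-1,1\}^m$, let $|\sigma|$ be the number of minus signs, $z(\sigma):=\sum_i\sigma_i$ and $\chi(\sigma):=\prod_i\sigma_i$. A *slice* is a level set of $|\sigma|$.

**Lemma 4.1.** *Let $0<\theta<1/4$ and $R:=(D+1)/(1-4\theta)$. Suppose that $B\subset\{-1,1\}^m$ satisfies*
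$$\sharp B<\theta\,\sharp\{\sigma:|z(\sigma)|\ge R\}.\tag{4.1}$$
*Then there is a probability measure $\mu$ on the complement of $B$ which gives mass at least $\theta$ to some slice, and satisfies*
$$\sum_\sigma\mu(\sigma)\chi(\sigma)p(\sigma)=0\tag{4.2}$$
*for every polynomial $p$ of degree at most $D$.*

**Proof.** Use the operators $\mathsf X,\mathsf Z$ and the decomposition of Fact 5.5. Let $\mathcal H$ be the sum of the components with $w\ge R$. The eigenvalues of $\mathsf Z$ on $\mathcal H^\perp$ have modulus less than $R$, so
$$\dim\mathcal H\ge\sharp\{\sigma:|z(\sigma)|\ge R\}.$$
Let $\mathcal V\subset\mathcal H$ be spanned by the eigenvectors of $\mathsf X$ in $\mathcal H$ with eigenvalue greater than $D$. A component of $\mathcal H$ of dimension $w+1$ contributes at least $(w-D)/2\ge2\theta(w+1)$ such eigenvalues. Hence $\dim\mathcal V\ge2\theta\dim\mathcal H$. By (4.1), the space $\mathcal V_0$ of functions in $\mathcal V$ that vanish on $B$ has dimension greater than $\theta\dim\mathcal H$.

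Let $\Pi$ be the orthogonal projection onto $\mathcal V_0$. Choose an orthonormal basis $(v_i)$ of $\mathcal H$ made of eigenvectors of $\mathsf Z$. Each $v_i$ is supported on one slice. Since $\sum_i\|\Pi v_i\|_2^2=\dim\mathcal V_0$, some basis vector $v$ has $\|\Pi v\|_2^2>\theta$. Set
$$g:=\Pi v/\|\Pi v\|_2,\qquad\mu:=|g|^2 .$$
Then $\mu(B)=0$ and $|\langle g,v\rangle|^2>\theta$. By the Cauchy–Schwarz inequality, the slice supporting $v$ has mass at least $\theta$.

The monomial $\prod_{i\in A}\sigma_i$ is an eigenvector of $\mathsf X$ with eigenvalue $m-2\sharp A$. Thus $g$ has degree less than $(m-D)/2$. The polynomial $g\bar gp$ then has degree less than $m$, and is orthogonal to $\chi$. □

Set $c_0:=10^{-3}$, and let $\Gamma_j$ denote the partial sums of iid standard exponential variables.

**Lemma 4.2.** *For all large $n$, uniformly in $k\ge1$,*
$$\mathbb P\big(\Gamma_k-k\ge2c_0\ell_n(k)\big)\ge n^{-1/100}.$$

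**Proof.** Put $y:=2c_0\ell_n(k)+\sqrt k$, so that $1\le y\le3c_0\ell_n(k)$ for large $n$. The density $\gamma$ of $\Gamma_k$ decreases on $[k,\infty)$, and $\gamma(k)\ge1/(e\sqrt k)$ by Stirling's inequality. Using $\log(1+u)\ge u/(1+u)$, we see that the probability is at least
$$\sqrt k\,\gamma(k+y)\ge e^{-1}(1+y/k)^{k-1}e^{-y}\ge\exp\Big(-1-\frac{y(y+1)}{k+y}\Big).$$
If $k\le\log n$, the last fraction is at most $y\le6c_0\log n$. Otherwise it is at most $2y^2/k\le72c_0^2\log n$. □

**Lemma 4.3.** *Fix $0<\theta<1/4$, let $1\le k\le n^{2/3}$, and set $\mathcal L:=\{l:|lk-n/2|\le\theta n/4\}$. With probability $1-O(n^{-1/4})$, uniformly in $k$, there is a non-empty set $A\subset\mathcal L$ such that*
$$\frac1{\sharp A}\sum_{l\in A}Y_l\ge c_0\ell_n(k),\qquad\Big|\frac1{\sharp A}\sum_{l\in A}Y_{l+j}\Big|\le3\sqrt k\quad\text{for }0<|j|\le\frac{\theta n}{4k}.\tag{4.3}$$

**Proof.** We may take $U_{(i)}=\Gamma_i/\Gamma_{n+1}$. The variables $Z_l:=\Gamma_{(l+1)k}-\Gamma_{lk}-k$ are iid and centered, with $\mathbb EZ_l^4\le9k^2$. Let
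$$A:=\{l\in\mathcal L:Z_l\ge2c_0\ell_n(k)\}.$$
Write $M:=\sharp\mathcal L\asymp n/k$, and let $p$ be the probability in Lemma 4.2. By Chebyshev's inequality, $\mathbb P(\sharp A<Mp/2)\le4/(Mp)$.

For $j\ne0$, the terms of $W_j:=\sum_{l\in\mathcal L}\mathbb 1_{\{l\in A\}}Z_{l+j}$ are martingale differences. Here $l$ is taken in increasing order if $j>0$, and in decreasing order if $j<0$. Fact 5.6 gives $\mathbb EW_j^4\le CM^2k^2$, whence
$$\mathbb P\big(|W_j|>\sqrt k\,Mp/2\big)\le C/(M^2p^4).$$
There are $O(M)$ values of $j$, and $1/(Mp^4)=O(n^{-1/4})$. So, with the required probability, $A$ is non-empty and $|W_j|\le\sqrt k\,\sharp A$ for all of them.

Finally, $Y_l=\omega Z_l+(\omega-1)k$, where $\omega:=n/\Gamma_{n+1}$. With probability $1-O(n^{-1/3})$ we have $|\omega-1|\le n^{-1/3}$, and then $|\omega-1|k\le\sqrt k$. This gives (4.3) for large $n$. □

**The reflection construction.** Let $I\subset J\subset[0,1]$ be concentric intervals, and fix $0\le n'<n$ and $k\ge1$. For $n'<i\le n$, put $\varepsilon_i=1$ if $U_i$ lies in $J$ to the left of $I$, $\varepsilon_i=-1$ if it lies in $J$ to the right of $I$, and $\varepsilon_i=0$ otherwise. Let $S_j:=\sum_{n'<i\le j}\varepsilon_i$.

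Starting from $\tau_0:=n'$, let $\tau_l$ be the first $j\in(\tau_{l-1},n]$ with $|S_j-S_{\tau_{l-1}}|=k$, as long as there is one. Call $(\tau_{l-1},\tau_l]$ the $l$-th *block*, and $\sigma_l:=(S_{\tau_l}-S_{\tau_{l-1}})/k$ its *sign*. To *flip* a block is to reflect, about the center of $J$, those of its observations that lie in $J\setminus I$.

A flip reverses one sign, and leaves the blocks and the other signs unchanged. On each of the finitely many sets where the blocks are specified, it acts coordinatewise and preserves Lebesgue measure. It therefore preserves the conditional law of the sample given $\mathcal F_{n'}$. Flipping the first $m$ blocks in all possible ways produces an *orbit* of $2^m$ equally likely samples, indexed by $\sigma\in\{-1,1\}^m$. An orbit has two properties.

(a) Each observation depends on at most one sign. A statistic of degree $D$ is therefore a polynomial in $\sigma$ of degree at most $D$.

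(b) The observations outside $J$ are constant, and so are the ordered observations $x_1\le x_2\le\cdots$ in $I$. The number of observations to the left of $I$ is $L-k|\sigma|$, with $L$ constant. Hence
$$U_{(i)}(\sigma)=x_{i-L+k|\sigma|}\tag{4.4}$$
whenever the right-hand side is defined.

**Proof of Proposition 4.1.** Choose $0<\theta<1/4$ so small that
$$\eta:=\frac{\lambda^2}{(1-4\theta)^2(1-2\theta)}<1 .$$
Take $J=[0,1]$ and $I=[\frac12-\theta,\frac12+\theta]$. Write $\ell=\ell_n(k)$, and define $R$ as in Lemma 4.1, with $D=D_n$.

Let $\mathcal E_n$ be the event that the conclusion of Lemma 4.3 holds, and that the number of observations on each side of $I$ is within $\theta n/8$ of $(\frac12-\theta)n$. Then $\mathbb P(\mathcal E_n^c)=O(n^{-1/4})$. Set
$$\mathcal B_n:=\Big\{\max_{l\in\mathcal L}|Y_l-T_{n,l}|\ge\theta c_0\ell/2\Big\}.$$
We claim that, for all large $n$ and every $n'<n$,
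$$\mathbb P(\mathcal B_n\cup\mathcal E_n^c\mid\mathcal F_{n'})\ge\theta\,\mathbb P\big(|S_n|\ge(R+1)k\big).\tag{4.5}$$

Form orbits using all the blocks. In a given orbit, let $B$ be the set of samples belonging to $\mathcal B_n\cup\mathcal E_n^c$, and suppose that (4.1) holds. Take $\mu$ from Lemma 4.1, and a point $\sigma^*$ of its support in a slice of mass at least $\theta$. Let $A$ be a set satisfying (4.3) for the sample $\sigma^*$. Keeping $A$ fixed, let $\bar Y(\sigma)$ and $\bar T(\sigma)$ be the averages of $Y_l(\sigma)$ and $T_{n,l}(\sigma)$ over $l\in A$.

Let $\sigma\notin B$. The counts specified by $\mathcal E_n$ show that $j:=|\sigma|-|\sigma^*|$ satisfies $|j|k\le\theta n/4$. They also show that the order statistics defining $Y_l(\sigma)$, $l\in\mathcal L$, lie in $I$. By (4.4),
$$Y_l(\sigma)=Y_{l+j}(\sigma^*),\qquad l\in\mathcal L .$$
It follows from (4.3) that $\bar Y(\sigma)\ge c_0\ell$ if $j=0$, and that $|\bar Y(\sigma)|\le3\sqrt k$ otherwise. Since $\chi$ is constant on slices, and $\ell/\sqrt k\ge\sqrt{\log n}$, we obtain for large $n$
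$$\Big|\sum_\sigma\mu\chi\bar Y\Big|\ge\theta c_0\ell-3\sqrt k>\theta c_0\ell/2 .$$
On the other hand, $\sum_\sigma\mu\chi\bar T=0$ by (a) and (4.2), while $|\bar Y-\bar T|<\theta c_0\ell/2$ on the support of $\mu$. This is a contradiction.

Thus (4.1) fails in every orbit. Moreover $|S_n-kz(\sigma)|<k$, so that $|S_n|\ge(R+1)k$ implies $|z(\sigma)|\ge R$. Averaging over orbits proves (4.5), because $S_n$ is independent of $\mathcal F_{n'}$.

Now take $n=n_\nu$ and $n'=n_{\nu-1}=o(n)$. We have $(R+1)k\le\lambda N_n/(1-4\theta)$ and $\operatorname{Var}\varepsilon_i=1-2\theta$. By Fact 5.4, the right-hand side of (4.5) is at least
$$(\log n_\nu)^{-\eta+o(1)}=\nu^{-\eta+o(1)},$$
which is not summable. By Fact 5.6, $\mathcal B_{n_\nu}\cup\mathcal E_{n_\nu}^c$ occurs infinitely often, almost surely. Since $\sum_\nu\mathbb P(\mathcal E_{n_\nu}^c)<\infty$, so does $\mathcal B_{n_\nu}$. □

## 4.2. Proof of Theorem 2.1

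*Part (i).* If $D_n=1$, take $T_n=-\alpha_n$ and use (2.1). Otherwise, let $r$ be the largest odd integer with $4r-2\le D_n$, so that $r\ge D_n/10$. Let $K$ be the Jackson-type probability density on $[-1,1]$ proportional to
$$\big(\sin(r\arcsin y)/y\big)^4 .$$
This is a polynomial of degree $4r-4$. The quotient inside the parentheses has modulus at most $\min(r,1/|y|)$, and is at least $2r/\pi$ for $|y|\le1/r$. Hence
$$\int_{-1}^1|y|K(y)\,dy\le C/D_n .\tag{4.6}$$

Put $a:=\sqrt{n^{-1}\log_2n}$, and consider the polynomial $P(u):=\int_{-1}^{u/(2a)}K(y)\,dy$. Extend $\alpha_n$ by zero outside $[0,1]$, view it also as a signed measure, and define
$$T_n(t):=-\alpha_n(t-a)-\int_{(t-a,t+a]}P\big(t-\mathbb U_n(x-)\big)\,d\alpha_n(x).$$
Expanding $P$ shows that each term involves at most $4r-2\le D_n$ observations.

By Fact 5.2, almost surely, $\sup_{0\le x\le1}|\mathbb U_n(x)-x|<a$ for large $n$. For $x\in(t-a,t+a]\cap(0,1)$, we then have
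$$P\big(t-\mathbb U_n(x-)\big)=\int_{-1}^1K(y)\,\mathbb 1\{\mathbb U_n(x-)<t-2ay\}\,dy .$$
Also, the set $\{x\in(0,1):\mathbb U_n(x-)<t\}=(0,\mathbb V_n(t)]$ contains $(0,t-a]$ and is contained in $(0,t+a]$. Therefore
$$\alpha_n(\mathbb V_n(t))=\alpha_n(t-a)+\int_{(t-a,t+a]}\mathbb 1\{\mathbb U_n(x-)<t\}\,d\alpha_n(x).$$
The two indicators differ on a subinterval $J_y$ of the domain of integration, which contains at most $2na|y|+1$ observations. Fact 5.3, Jensen's inequality and (4.6) give, uniformly in $t$,
$$|T_n(t)+\alpha_n(\mathbb V_n(t))|\le\int_{-1}^1K(y)|\alpha_n(J_y)|\,dy\le C\Big(\sqrt{\frac{a\log n}{D_n}}+\frac{\log n}{\sqrt n}\Big)=C\psi_n .$$
We conclude by the inequality $|\beta_n(t)+\alpha_n(\mathbb V_n(t))|\le n^{-1/2}$.

*Part (ii).* Set $\lambda':=(1+\lambda)/2$ and $k_n^*:=\lfloor\lambda'N_n/(D_n+2)\rfloor$. For large $n$ we have $k_n^*\ge\max\{1,N_n/(12D_n)\}$, and hence
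$$n^{-1/2}\ell_n(k_n^*)\ge c\,\psi_n .\tag{4.7}$$
Since $Y_l=\sqrt n\,\{\beta_n((l+1)k/n)-\beta_n(lk/n)\}$, it suffices to apply Proposition 4.1, with $k=k_n^*$, to the corresponding increments of $\sqrt n\,T_n$.

*Part (iii).* We interpolate on the range of likely counts, as is done for symmetric Boolean functions in (1). The interval $[nx-D_n/2,\,nx+D_n/2]$ contains at most $D_n+1$ integers. Let $P_{x,t}$ be the Lagrange polynomial that agrees with $j\mapsto\mathbb 1\{j<nt\}$ at these integers. It is piecewise constant in $x$, and
$$T_n(t):=\sqrt n\Big(\int_0^1P_{x,t}\big(n\mathbb U_n(x)\big)\,dx-t\Big)$$
has degree $D_n$. By Fact 5.2, almost surely for large $n$, $n\mathbb U_n(x)$ is an interpolation node for every $x\in[0,1]$. The integral is then $\int_0^1\mathbb 1\{\mathbb U_n(x)<t\}\,dx=\mathbb V_n(t)$. □

**Remark 4.1.** The obstruction persists in probability, without the iterated logarithm. If $1\le D_n\le\sqrt n-2$, apply (4.5) with $n'=0$ and $k=\lfloor\sqrt n/(D_n+2)\rfloor$. By the central limit theorem, $\|\beta_n-T_n\|\ge cD_n^{-1/2}n^{-1/4}(\log n)^{1/2}$ with probability bounded away from zero.

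## 4.3. Proofs of Theorem 1.1 and Corollary 1.1

Let $\pi_n$ denote the second term of $\rho_n$. Observe that
$$\frac{\psi_n}{\sqrt{h'_n\log(1/h'_n)}}=\frac1{\sqrt{D_n\Lambda_n}}+\pi_n,\tag{4.8}$$
and that $h\log(1/h)$ increases on $(0,1/e)$. By Fact 5.1, replacing $\vartheta_n$ by $\zeta_n$ changes $E_n(T)$ by $o(\pi_n)$ a.s. We may therefore work with $\zeta_n$.

For the lower bound, take $k:=\min\{k_n^*,\lfloor nh'_n\rfloor\}$. Then
$$\zeta_n\big(h'_n,lk/n;k/(nh'_n)\big)=Y_l/\sqrt n .$$
By (4.7), (4.8) and $\log(1/h'_n)\le\log n$, either value of $k$ satisfies
$$\ell_n(k)\ge c\,\rho_n\sqrt{nh'_n\log(1/h'_n)} .$$
Proposition 4.1 now yields (1.2).

For the upper bound, use the increments of the family in Theorem 2.1(i). When $D_n\Lambda_n\ge1$, this suffices by (4.8). When $D_n\Lambda_n<1$, we have $\rho_n\ge1$. In that case keep these increments for $h>n^{-1/4}$, where their normalized error tends to zero, and take $T_n=0$ for $h\le n^{-1/4}$. For such $h$, Fact 5.3, applied between $\mathbb V_n(t)$ and $\mathbb V_n(t+hs)$, gives
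$$|\zeta_n(h,t;s)|\le C\sqrt{h\log n}\le2C\sqrt{h\log(1/h)} .$$
This proves the theorem.

For the corollary, (H) implies $\pi_n\to0$, as is seen by separating the cases $h'_n\le n^{-1/2}$ and $h'_n>n^{-1/2}$. Hence $N_n\Lambda_n=\sqrt2\,\pi_n^{-2}\log n\to\infty$. If $D_n\Lambda_n$ is bounded, then $D_n=o(N_n)$ and $\liminf\rho_n>0$, so (1.2) excludes $E_n(T)\to0$. If $D_n\Lambda_n\to\infty$, apply the upper bound with degree $\min\{D_n,\lfloor N_n/2\rfloor\}$. □

## 4.4. Proof of Theorem 1.2

We use the reflection construction in a short window to the right of the anchor. Write $h=h_n$, and set
$$m:=D+1,\qquad\kappa:=\frac{nh}2,\qquad k:=\Big\lfloor\frac{\sqrt{\kappa\log(1/h)}}{4m}\Big\rfloor,\qquad\ell:=\ell_n(k).$$
By (H), $k/\sqrt\kappa\to\infty$ and $k/\kappa\to0$. The denominator in (1.3) is at most $C(D)\ell/\sqrt n$, and the error in Fact 5.1 is $o(\ell/\sqrt n)$. It thus suffices to obtain an error of at least $c(D)\ell/\sqrt n$ infinitely often for $\zeta_n$, with anchor $\mathbb V_n(t)$.

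Take $n=n_\nu$ and $n'=n_{\nu-1}$. Place $\lfloor2/(3h)\rfloor$ disjoint open intervals $J_w$ of length $h/2$ in $[1/3,2/3]$, and let $I_w$ be the middle third of $J_w$. For the construction associated with $(I_w,J_w)$, let $\mathcal O'_w$ be the event that there are at least $m$ blocks. Let $\mathcal O''_w$ be the event that the ordered observations $x_1,x_2,\dots$ in $I_w$ satisfy
$$\Big|\sum_{j=0}^m(-1)^j\binom mjx_{r+jk}\Big|\ge\frac{c_0\ell}{6n}\tag{4.9}$$
for some $r\ge1$ for which all the terms are defined.

*Some window realizes both events.* Condition on which of the sets $I_w$ and $J_w\setminus I_w$, if any, contains each observation. All the events $\mathcal O'_w,\mathcal O''_w$ are then independent. Let $M_w$ be the number of observations in $I_w$, and $M'_w$ the number in $J_w\setminus I_w$ with index above $n'$. By Chernoff's inequality and (H), with probability tending to one, all these numbers lie in $[\kappa/4,\kappa]$. Suppose that they do.

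The event $\mathcal O'_w$ occurs if $|S_n|\ge mk$. By Fact 5.4, its conditional probability is at least $\exp(-3m^2k^2/\kappa)\ge h^{1/4}$ for large $n$.

For $\mathcal O''_w$, represent $x_r$ as a constant plus $(\kappa/(3n))\,\Gamma_r/\Gamma_{M_w+1}$. We have $\mathbb P(\Gamma_{M_w+1}>2\kappa)=o(1/n)$. Since $m\ge2$, the sum $\sum_j(-1)^{m-j}\binom mj\Gamma_{r+jk}$ equals
$$\Gamma_{r+mk}-\Gamma_{r+(m-1)k}-k$$
plus an independent centered variable of variance at most $4^mk$. By Lemma 4.2 and Chebyshev's inequality, it is at least $c_0\ell$ with probability at least $\frac12n^{-1/100}$. The values $r=1,1+mk,1+2mk,\dots$ provide at least $\frac12\sqrt{\kappa/\log(1/h)}$ independent trials.

The sum over $w$ of the conditional probabilities of $\mathcal O'_w\cap\mathcal O''_w$ is therefore at least
$$c\,h^{-3/4}\min\Big\{1,\ n^{-1/100}\sqrt{nh/\log(1/h)}\Big\},$$
which tends to infinity. Let $\mathcal O$ be the event that some $\mathcal O'_w\cap\mathcal O''_w$ occurs, that every $J_w$ contains at most $nh$ observations, and that between $n/4$ and $3n/4$ observations lie to the left of every $J_w$. The last two requirements hold with probability tending to one, so $\mathbb P(\mathcal O)\to1$.

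*Each orbit contains a large error.* On $\mathcal O$, choose the least $w$ for which $\mathcal O'_w\cap\mathcal O''_w$ occurs. Flips of its first $m$ blocks preserve both $\mathcal O$ and this choice. They partition $\mathcal O$ into orbits of size $2^m$.

Fix an orbit, and let $i_0$ be the number of observations to the left of $J_w$. With $r$ as in (4.9) and $L$ as in (b), put
$$i:=L+r,\qquad t:=\frac{i_0}n\in\Big[\frac14,\frac34\Big],\qquad s:=\frac{i-i_0}{nh}\in[0,1].$$
The anchor $\mathbb V_n(t)=U_{(i_0)}$ is constant on the orbit. Hence $T_n(t,s;\mathbb V_n(t))$ is a polynomial in $\sigma$ of degree less than $m$, and is orthogonal to $\chi$. By (4.4), $U_{(i)}(\sigma)=x_{r+k|\sigma|}$. It follows from (4.9) that
$$\Big|\sum_\sigma\chi(\sigma)\big\{\zeta_n(h,t;s)-T_n(t,s;\mathbb V_n(t))\big\}\Big|\ge\frac{c_0\ell}{6\sqrt n}.$$
At least one sample in the orbit thus has an error of at least $2^{-m}c_0\ell/(6\sqrt n)$, at a point where $nt$ and $nhs$ are integers.

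Given $\mathcal F_{n_{\nu-1}}$, such an error has probability at least $2^{-m}\mathbb P(\mathcal O\mid\mathcal F_{n_{\nu-1}})$. This tends to $2^{-m}$ in probability, hence almost surely along a subsequence. Its sum over $\nu$ diverges almost surely, and Fact 5.6 completes the proof. □

## 4.5. Proof of Theorem 3.1

Put $t=i/n$ and $h=k_n/n$. The function $q$ is positive and $C^1$ on $(0,1)$, and $\|\beta_n\|=\|\alpha_n\|$. Facts 5.1 and 5.2 give, almost surely and uniformly in $n/4\le i\le3n/4$,
$$\begin{aligned}\sqrt n\,\frac{X_{(i+k_n)}-X_{(i)}-Q(t+h)+Q(t)}{q(t)}&=b_n(t+h)\frac{q(t+h)}{q(t)}-b_n(t)\\&=\zeta_n(h,t;1)+O\Big(\frac{\log_2n}{\sqrt n}+h\sqrt{\log_2n}\Big).\end{aligned}$$
The remainder is $o(\ell_n(k_n)/\sqrt n)$. Part (i) follows from Fact 5.3, and part (ii) from Proposition 4.1. For part (iii), use Theorem 2.1(i) and
$$\sqrt n\,\psi_n\le\sqrt{(N_n/D_n)\log n}+\log n=o(\ell_n(k_n)).\qquad\square$$

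# 5. Appendix

## 5.1. Useful facts

**Fact 5.1** (Csörgő and Révész (4)). *Under (F.1-2-3), almost surely,*
$$\sup_{e_n\le t\le1-e_n}|b_n(t)-\beta_n(t)|=O(n^{-1/2}\log_2n).$$

**Fact 5.2** (Chung (3)). *Almost surely, $\limsup\sqrt n\,\|\alpha_n\|/N_n=1/2$.*

**Fact 5.3.** *There is an absolute constant $C$ such that, almost surely for large $n$, every interval $J\subset[0,1]$ containing $j$ of the points $U_1,\dots,U_n$ satisfies*
$$\big|j-n|J|\big|\le C\big(\sqrt{j\log n}+\log n\big).$$

Indeed, Bernstein's inequality and the Borel–Cantelli lemma give the bound $C(\sqrt{n|J|\log n}+\log n)$ for all intervals with endpoints in $n^{-1}\mathbb Z$. It extends to all intervals by monotonicity. It implies $n|J|\le2j+C\log n$, which gives the stated form.

**Fact 5.4** (Dembo and Zeitouni (10), Theorem 3.7.1). *Let $S$ be a sum of $N$ iid copies of a bounded centered variable of variance $v>0$. If $x/\sqrt N\to\infty$ and $x/N\to0$, then $\log\mathbb P(|S|\ge x)\sim-x^2/(2vN)$.*

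**Fact 5.5.** *On the complex Hilbert space $\ell^2(\{-1,1\}^m)$, set*
$$\mathsf Zg(\sigma):=z(\sigma)g(\sigma),\qquad\mathsf Xg(\sigma):=\sum_{i=1}^mg(\sigma_1,\dots,-\sigma_i,\dots,\sigma_m).$$
*The space is an orthogonal sum of components invariant under both operators. On a component of dimension $w+1$, each operator has the simple eigenvalues $w,w-2,\dots,-w$.*

This is the decomposition of $(\mathbb C^2)^{\otimes m}$ into irreducible representations of $SU(2)$ (see, e.g., Fulton and Harris (12), Lecture 11). The self-adjoint operators $\mathsf X$ and $\mathsf Z$ represent two Pauli matrices, which are conjugate under $SU(2)$.

**Fact 5.6** (Lévy and Burkholder; see Hall and Heyde (13), Chapter 2). *If events $B_\nu$ are adapted to a filtration $(\mathcal G_\nu)$, and $\sum_\nu\mathbb P(B_\nu\mid\mathcal G_{\nu-1})=\infty$ a.s., then infinitely many $B_\nu$ occur a.s. Martingale differences $d_1,\dots,d_M$ satisfy $\mathbb E(\sum_ld_l)^4\le CM^2\max_l\mathbb Ed_l^4$, with $C$ absolute.*
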